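# Constant Regret in Unconstrained Games via Random Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncoupled learning in $n$-player general-sum convex games in which every action set is an entire Euclidean space. For $L$-smooth games we give first-order dynamics under which each player's regret against every comparator $u$ is $O(nL\|u\|^2)$, up to an additive term that does not depend on the horizon. The bound is dimension-free. It requires neither monotonicity nor the existence of an equilibrium, and it holds even when the gradient variation grows linearly. The players obtain it by taking gradient steps one at a time, in a random order. We show that the coefficient $nL$ is optimal. The order is drawn with shared coins, and private coins give $O(n^2L\|u\|^2)$. Without randomness, the best coefficient lies between $2^{\Omega(n)}L$ and $2^{O(n\log n)}L$. The guarantee extends to dynamic regret and can be combined with gradient-variation regret against adversaries.

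## 1 Introduction

A repeated game is an online learning problem in which the environment consists of other learners. There are $n\ge2$ players, and player $i$ has a loss $\ell_i(x)$ that is convex and differentiable in its own action $x_i\in\mathbb R^{d_i}$. Write $F_i=\nabla_{x_i}\ell_i$. In round $t$ the players choose a profile $x_t=(x_{1,t},\dots,x_{n,t})$, and player $i$ observes $g_{i,t}=F_i(x_t)$. Its *individual regret* is

$$
\mathrm{Reg}_{i,T}(u)=\sum_{t=1}^T\big(\ell_i(x_t)-\ell_i(u,x_{-i,t})\big).\tag{1}
$$

The game is *$L$-smooth* if

$$
\|F_i(x)-F_i(y)\|\le L\sum_{j=1}^n\|x_j-y_j\|\qquad\text{for all } i,x,y.\tag{2}
$$

Dynamics are *uncoupled* (Hart and Mas-Colell, 2003) if player $i$ acts only on its own past gradients, on $(n,i,d_i,L)$, and on random coins. In particular, it does not know the horizon. Individual regret determines how fast the history of play approaches coarse correlated equilibrium.

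### 1.1 Gradient Variation and Fast Rates in Games

Against an adversary, regret of order $\sqrt T$ is unavoidable. Optimistic algorithms replace $T$ by the variation of the gradients (Chiang et al., 2012; Rakhlin and Sridharan, 2013). In a smooth game this variation is small when the players move slowly.

This observation underlies a long line of results. For finite games, regret improved to $O(T^{1/4})$ (Syrgkanis et al., 2015), then to polylogarithmic in $T$ (Daskalakis et al., 2021), and recently to a constant (Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026). Farina et al. (2022) obtained $O(\log T)$ for compact convex action sets. All of these results are stated for bounded action sets.

### 1.2 Unbounded Action Sets

On $\mathbb R^d$, regret bounds must scale with the norm of the comparator. For $G$-Lipschitz, $L$-smooth convex losses $f_t$, Zhao et al. (2026, Theorem 2) give an algorithm with $O(d)$ time per round whose regret against every $u$ is

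$$
\widetilde O\Big(\|u\|\sqrt{V_T(u)}+L\|u\|^2+G\|u\|+\epsilon G\Big),\qquad V_T(u)=\sum_{t=2}^T\|\nabla f_t(u)-\nabla f_{t-1}(u)\|^2 .\tag{3}
$$

Here $\epsilon>0$ is arbitrary. They propose minimax games as a future application of such bounds.

In an unconstrained game, however, the players cannot all be expected to settle. A player with a linear loss must travel to infinity, and its motion can keep changing everyone else's gradients. Constant regret is known for two-player bilinear games (Bailey et al., 2020) and for variationally stable games (Hsieh et al., 2021). For general games with bounded gradients, the step-size argument of Syrgkanis et al. (2015) carries over and gives $O((1+\|u\|^2)T^{1/4})$. This leaves the following question.

> *In every smooth unconstrained game, can all players have regret of order $\|u\|^2$ uniformly in time, as if their losses never changed?*

### 1.3 Our Contributions

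We show that they can. Table 1 compares our results with earlier work.

**Table 1.** Individual regret in self-play. The first five rows show only the dependence on $T$. The other rows omit lower-order additive terms.

| Action sets | Games | Reference | Regret |
|---|---|---|---|
| Simplices | General-sum | Liu et al. (2026) and others | $O(1)$ |
| Compact | General-sum | Farina et al. (2022) | $O(\log T)$ |
| Unbounded | Two-player bilinear | Bailey et al. (2020) | $O(1)$ |
| Unbounded | Variationally stable | Hsieh et al. (2021) | $O(1)$ |
| Unbounded | General-sum | Argument of Syrgkanis et al. (2015) | $O(T^{1/4})$ |
| Unbounded | General-sum | Zhao et al. (2026) | $\widetilde O(\lVert u\rVert\sqrt{V_T(u)}+L\lVert u\rVert^2)$ |
| Unbounded | General-sum | **Theorems 3 and 5**, shared coins | $\Theta(n)\,L\lVert u\rVert^2$ |
| Unbounded | General-sum | **Theorem 4**, private coins | $O(n^2)\,L\lVert u\rVert^2$ |
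| Unbounded | General-sum | **Theorems 4 and 6**, deterministic | $2^{\widetilde\Theta(n)}L\lVert u\rVert^2$ |

**Horizon-free regret.** Our dynamics have expected regret at most $40nL\|u\|^2$ at the end of every epoch, where an epoch lasts at most $n+1$ rounds. This needs no assumption beyond convexity and (2). If a player's gradients are bounded, then with high probability the bound holds for all $T$ and $u$ at once, up to an additive constant. To our knowledge, this is the first horizon-free guarantee for general-sum games on unbounded domains. The proof does not bound the gradient variation or the opponents' movement.

**Lower bounds.** The coefficient $nL$ is optimal. For deterministic dynamics the coefficient must be exponential in $n$, however large an additive constant is allowed. No deterministic form of optimism can therefore match our bound.

**Applications.** A simple safeguard adds the gradient-variation guarantee (3) against arbitrary opponents. We also obtain dynamic regret with no variation term, and an $O(1/T)$ rate to coarse correlated equilibrium with unbounded deviations.

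**Notations.** All norms are Euclidean, and $[m]=\{1,\dots,m\}$. The notation $\widetilde O$ hides logarithmic factors. We write $F=(F_1,\dots,F_n)$ and $G_i=\sup_x\|F_i(x)\|\in[0,\infty]$.

**Organization.** Section 2 explains the obstacle and gives a reduction. Sections 3 and 4 contain the upper and lower bounds, and Section 5 the applications. Section 6 concludes. Proofs are in the appendices.

## 2 Warm Up: From Optimism to Side Bets

### 2.1 Gradient Variation Need Not Be Small in Self-Play

Let player 1 have the loss $\ell_1(x)=-x_1$ on $\mathbb R$. We call this player the *runner*. If it uses optimistic gradient descent with a constant step size, it advances by at least a fixed amount in every round. This alone can force $\sqrt T$ regret on a second player.

**Proposition 1.** *Suppose both players are deterministic and the runner advances by at least $s\in(0,1]$ in every round. For every $T$ there is a loss $\ell_2$, giving a $1$-smooth game with $G_2\le1$, such that $\max_{u=\pm1}\mathrm{Reg}_{2,T}(u)\ge s\sqrt{T/8}$.*

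The runner cannot avoid this by slowing down, since regret $O(1+u^2)$ forces a positive average speed (Lemma 10). It can, however, pause between moves. During a pause the other player's gradient is predictable, and that player can make a profit.

### 2.2 A Side-Bet Reduction

Divide the rounds into epochs $E_1,E_2,\dots$. At the start of epoch $k$, a *base learner* gives player $i$ a point $z_{i,k}$. We write $z_k$ for the profile of these points. Fix a player $i$ and a number $\kappa>0$, and define

$$
b_k=\sum_{t\in E_k}g_{i,t},\qquad Y_k=\sum_{t\in E_k}\langle g_{i,t},x_{i,t}-z_{i,k}\rangle,\qquad Z_T=\sum_k\Big(Y_k+\frac\kappa2\|b_k\|^2\Big).
$$

In $Z_T$, the last epoch is cut off at round $T$. The base learner receives the vectors $b_k$. We call the displacement $x_{i,t}-z_{i,k}$ a *side bet*, so that $Y_k$ is the loss of the side bets in epoch $k$.

Suppose the base learner guarantees $\sum_k\langle b_k,z_{i,k}-u\rangle\le A(u)+\frac\kappa2\sum_k\|b_k\|^2$ on every input sequence. Then convexity gives

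$$
\mathrm{Reg}_{i,T}(u)\le\sum_{t=1}^T\langle g_{i,t},x_{i,t}-u\rangle=\sum_k\langle b_k,z_{i,k}-u\rangle+\sum_kY_k\le A(u)+Z_T.\tag{4}
$$

Gradient descent with step size $\kappa$, started at $0$, qualifies with $A(u)=\|u\|^2/(2\kappa)$.

The idea of cancelling $\sum_k\|b_k\|^2$ with a side bet is due to Cutkosky (2019), and it was refined by Zhao et al. (2026). In those works the bet profits when consecutive gradients are close. Here it must profit for every player at once, although one player's bet may be far larger than another player's gradient.

## 3 Horizon-Free Regret Bounds

### 3.1 An Optimal Algorithm via Shared Coins

A *schedule* is a sequence $\sigma=(j_1,\dots,j_p)$ of distinct players, possibly empty. We draw it with probability proportional to $\lambda^p$, where $\lambda=1/(2n)$. To sample it, toss a fair coin until tails appears, append a uniformly random player for each head, and start over if some player repeats. The schedule does not depend on the game, so a common seed suffices.

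> **Algorithm 1: Random Turns** (player $i$)
>
> **Initialize:** $\eta=1/(10L)$, $\kappa=1/(80nL)$, $z_{i,1}=0$.
>
> **For** $k=1,2,\dots$:
> 1. Draw the shared schedule $(j_1,\dots,j_p)$. The epoch lasts $p+1$ rounds.
> 2. If $i$ is not in the schedule, play $z_{i,k}$ throughout the epoch.
> 3. If $i=j_a$, play $z_{i,k}$ in the first $a$ rounds. In the remaining rounds play $z_{i,k}-\eta g$, where $g$ is the gradient observed in the $a$-th round.
> 4. Set $z_{i,k+1}=z_{i,k}-\kappa b_k$.

**Why a random turn is profitable.** Fix the order of the other players. Let $v_0,\dots,v_p$ be the gradients that player $i$ would see if it never moved. Now insert its turn just after it sees $v_a$, and ignore for a moment the effect of its own step. Its profit is $\eta\langle v_a,v_a+\dots+v_p\rangle$, which can be very negative. But all insertion points are equally likely, and

$$
\sum_{a=0}^p\Big\langle v_a,\sum_{l=a}^pv_l\Big\rangle=\frac12\Big\|\sum_{l=0}^pv_l\Big\|^2+\frac12\sum_{l=0}^p\|v_l\|^2.\tag{5}
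$$

This identity holds however much the $v_l$ vary.

The effect we ignored is the difference between two runs that differ by one step of player $i$. It is proportional to $\eta\|v_a\|$, even after the opponents' reactions are included. The last term of (5) absorbs it, and the size of the opponents' steps never appears.

**Lemma 2.** *For every base profile $z_k$ and every player, one epoch of Algorithm 1 satisfies $\mathbb E[Y_k+\kappa\|b_k\|^2]\le0$.*

The closest earlier idea is two-player alternation (Bailey et al., 2020), in which a player meets each gradient once before and once after its own update. With three or more players, a move cannot be answered immediately and separately by each of the others. Identity (5) shows that the order can instead be left to chance. Averaging over the position of one player in a random order goes back to Shapley (1953).

**Theorem 3 (Horizon-Free Regret).** *Let all players of an $L$-smooth convex game run Algorithm 1, and fix a player $i$.*

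*(a) If $T_K$ is the last round of epoch $K$, then*

$$
\mathbb E\Big[\sup_u\big\{\mathrm{Reg}_{i,T_K}(u)-40nL\|u\|^2\big\}\Big]\le-\frac1{240nL}\sum_{k=1}^K\mathbb E\|F_i(z_k)\|^2\le 0.
$$

*(b) If $G_i<\infty$, then with probability at least $1-\delta$, for all $T$ and all $u$,*

$$
\mathrm{Reg}_{i,T}(u)\le40nL\|u\|^2+\frac{9nG_i^2}{L}\log\frac e\delta .
$$

*Both bounds also hold for the linearized regret $\sum_t\langle g_{i,t},x_{i,t}-u\rangle$.*

The algorithm does not use $G_i$, $\|u\|$ or $T$, and its update takes $O(d_i)$ time per round. The bounds do not depend on the magnitudes of the opponents' actions or gradients, which may grow exponentially.

### 3.2 Private Coins and Derandomization

The players can produce a random order without sharing anything but the round counter.

> **Algorithm 2: Random Turns with Private Coins** (player $i$)
>
> **Initialize:** $m=7n$, $\eta=1/(4mL)$, $\kappa=1/(48m^2L)$, $z_{i,1}=0$.
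>
> **For** $k=1,2,\dots$, with epochs of $m$ rounds:
> 1. Draw $a_i$ uniformly from $[m]$.
> 2. Play $z_{i,k}$ in the first $a_i$ rounds. In the remaining rounds play $z_{i,k}-\eta g$, where $g$ is the gradient observed in the $a_i$-th round.
> 3. Set $z_{i,k+1}=z_{i,k}-\kappa b_k$.

A turn no longer adds a round to the epoch, so the last term of (5) changes sign. To compensate, we use the fact that each profile is held for a random length of time. This prevents cancellation in the first term.

For a deterministic version, the players run through all $m^n$ timing vectors $(a_1,\dots,a_n)$ from the same base profile. They then update the base profile once, with step size $\kappa/m^n$.

**Theorem 4.** *Under Algorithm 2, Theorem 3 holds with $1176n^2L$ in place of $40nL$, and with $0$ on the right side of (a). Under the deterministic version, for all $T$ and $u$,*

$$
\mathrm{Reg}_{i,T}(u)\le(7n)^n\big(1176n^2L\|u\|^2+G_i^2/L\big).
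$$

## 4 Lower Bounds

Call a convex game, in any finite dimensions, a *unit game* if every $G_i\le1$ and $\|F(x)-F(y)\|\le\|x-y\|$ for all $x,y$. This is more restrictive than (2) with $L=1$, so the dependence on $n$ below does not come from the sum in (2). Define

$$
\Gamma_i(C)=\sup_{T\ge0}\ \sup_u\ \big\{\mathrm{Reg}_{i,T}(u)-C\|u\|^2\big\}.
$$

Integrating the tail in Theorem 3(b) gives $\mathbb E\,\Gamma_i(40n)\le18nG_i^2$ in every unit game.

### 4.1 Randomized Dynamics

**Theorem 5.** *Let $C>0$ and $B<\infty$. Suppose uncoupled dynamics, with shared or private coins, satisfy $\mathbb E\,\Gamma_i(C)\le BG_i^2$ for every player of every $n$-player unit game. Then $C\ge(n-1)/32$.*

The constant $B$ may depend arbitrarily on $n$. In the hard game, each new position of the runner gives the other players hidden targets. A player is charged only to the extent that all players before it are still missing theirs. If a player is charged for $\tau$ rounds per target, its guarantee leaves at most $(1/\tau+1/(8C))^{-1}$ rounds to the next player. But no player can hit its target in the first round.

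### 4.2 Deterministic Dynamics

**Theorem 6.** *Let $C\ge1$ and $B<\infty$. Suppose deterministic uncoupled dynamics satisfy $\Gamma_i(C)\le B$ for every player of every $n$-player unit game. Then $C\ge2^{n-9}$.*

Here the additive term need not even scale with $G_i$. The proof gives each player a loss that is active only near profiles that the earlier players occupy briefly. To make a profit, the player must move during many of these visits, which splits each of them in two. The next player's loss is then placed on the shorter part.

## 5 Applications

### 5.1 Gradient-Variation Regret against Adversaries

A player can compute $Z_T$ from its own feedback, and (4) holds against any opponents. Suppose the players know a bound $G$ on their gradients. Let each run Algorithm 1 until its $Z_T$ exceeds $(9nG^2/L)\log(en/\delta)$, and then switch permanently to the algorithm behind (3). Safeguards of this kind are standard (see Farina et al., 2022).

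**Corollary 7.** *In self-play, with probability at least $1-\delta$, all players have regret at most $40nL\|u\|^2+(9nG^2/L)\log(en/\delta)$ for all $T$ and $u$. Against any sequence of $G$-Lipschitz, $L$-smooth convex losses, the regret is*

$$
\widetilde O\Big(\|u\|\sqrt{V_T(u)}+nL\|u\|^2+nG^2/L\Big).
$$

### 5.2 Dynamic Regret

Lemma 2 places no restriction on how the base points move, so any base learner may be used. For comparators $u_1,\dots,u_T$, let $M=\max_t\|u_t\|$ and $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$. Given a horizon, a parameter $\epsilon>0$ and a bound $G'$ on its inputs, the dynamic algorithm of Jacobsen and Cutkosky (2022) has linearized dynamic regret

$$
\widetilde O\Big(\sqrt{(M^2+MP_T)\textstyle\sum_k\|b_k\|^2}+G'(\epsilon+M+P_T)\Big).\tag{6}
$$

**Corollary 8.** *Suppose player $i$ knows $T$ and $G\ge G_i$, and uses this base learner in Algorithm 1. In self-play, with probability at least $1-\delta$, its regret against every sequence $u_1,\dots,u_T$ is*

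$$
\widetilde O\big(nL(M^2+MP_T)+nG(M+P_T)+nG^2/L\big).
$$

The term $\sqrt{(M^2+MP_T)V_T}$ in the dynamic bounds of Zhao et al. (2026) is therefore absent in self-play.

### 5.3 Equilibria

Suppose every $G_i$ is finite, and let $\nu_T$ be the empirical distribution of $x_1,\dots,x_T$. By Theorem 3(b), with probability at least $1-\delta$, for all $i$, $T$ and $u$,

$$
\mathbb E_{x\sim\nu_T}\big[\ell_i(x)-\ell_i(u,x_{-i})\big]\le\frac{40nL\|u\|^2+(9nG_i^2/L)\log(en/\delta)}T .
$$

Thus one run gives an $O(1/T)$-approximate coarse correlated equilibrium against the deviations in each fixed ball, even if the game has no exact equilibrium.

Theorem 3(a) also gives an alternative for each player separately. Either its mean squared gradient at the base points tends to zero, or its expected regret against every fixed $u$ is negative and linear in time along a subsequence.

## 6 Conclusion

We showed that taking turns in a random order gives horizon-free individual regret in every smooth unconstrained convex game. The coefficient $nL$ is optimal, and deterministic dynamics need an exponentially larger one.

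Several questions remain. With private coins the best coefficient lies between orders $n$ and $n^2$, and without coins between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. Our dynamics also use an upper bound on $L$. Removing it seems to require a new idea, because a player whose steps are too large can harm others without harming itself.

## References

- O. Abbadi, R. Laraki, and P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.
- J. P. Bailey, G. Gidel, and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. *COLT*, 2020.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *COLT*, 2012.
- A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.
- C. Daskalakis, M. Fishelson, and N. Golowich. Near-optimal no-regret learning in general games. *NeurIPS*, 2021.
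- G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer, and T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. *NeurIPS*, 2022.
- S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 2003.
- Y.-G. Hsieh, K. Antonakopoulos, and P. Mertikopoulos. Adaptive learning in continuous games: Optimal regret bounds and convergence to Nash equilibrium. *COLT*, 2021.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022.
- M. Liu, G. Farina, and A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.
- A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- L. S. Shapley. A value for $n$-person games. *Contributions to the Theory of Games II*, 1953.
- A. Soleymani and G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.
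- V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.
- Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. *COLT*, 2026. arXiv:2604.11151.

## Appendix A. Proofs for Section 2

### A.1 Proof of Proposition 1

The runner's trajectory does not depend on $\ell_2$. Let $\xi_1,\dots,\xi_T$ be independent uniform signs. Let $\psi$ interpolate the values $\psi(x_{1,t})=s\xi_t/2$ linearly, and extend it as a constant beyond the first and last points. Then $\psi$ is $1$-Lipschitz and $|\psi|\le1$.

Set $\ell_2(x)=\psi(x_1)x_2$. Since $x_{2,t}$ is independent of $\xi_t$, the expected loss of player 2 is zero. By Khintchine's inequality,

$$
\mathbb E\max_{u=\pm1}\mathrm{Reg}_{2,T}(u)=\frac s2\,\mathbb E\Big|\sum_{t=1}^T\xi_t\Big|\ge s\sqrt{T/8}.
$$

Some choice of signs attains at least this value. ∎

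## Appendix B. Proofs for Section 3

We prove a stronger form of Lemma 2 that covers both algorithms. We drop the epoch index.

**Lemma 2 (Full Version).** *Fix a base profile $z$ and a player $i$, and consider one epoch of Algorithm 1 or Algorithm 2. There is a number $U\ge\frac23\|F_i(z)\|^2$ such that*

$$
\mathbb E\,Y\le-\kappa U,\qquad\mathbb E\|b\|^2\le U .
$$

*If $G_i\le G<\infty$, then also $\mathbb E\,Y^2\le2\kappa U\cdot nG^2/L$.*

### B.1 Proof of Lemma 2 for Algorithm 1

**Step 1: insertion.** Let $\mathbb E'$ denote summation over the schedules that omit $i$, weighted by their probabilities and not normalized. For such a schedule $\sigma$, of length $p\le n-1$, let $v_l$ be the value of $F_i$ after the first $l$ moves. Put

$$
S=\sum_{l=0}^pv_l,\qquad Q=\sum_{l=0}^p\|v_l\|^2,\qquad U=\mathbb E'\big[2\|S\|^2+Q\big].
$$

Under $\sigma$ we have $Y=0$ and $b=S$.

For $0\le a\le p$, let $\sigma^a$ be $\sigma$ with $i$ inserted after the first $a$ entries. Every schedule containing $i$ equals $\sigma^a$ for exactly one pair $(\sigma,a)$, and $\Pr(\sigma^a)=\lambda\Pr(\sigma)$. In particular $1=\mathbb E'[1+\lambda(p+1)]\le\frac32\mathbb E'[1]$. Since $v_0=F_i(z)$, this gives $U\ge\frac23\|F_i(z)\|^2$.

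**Step 2: the effect of one step.** Under $\sigma^a$, player $i$ sees $v_0,\dots,v_a$, moves by $-\eta v_a$, and then sees gradients $v'_a,\dots,v'_p$. Here $v'_l$ is its gradient after $l$ moves by opponents.

Compare the profiles under $\sigma$ and $\sigma^a$ after $l\ge a$ moves by opponents, and let $\Delta_l$ be the sum of the distances between their blocks. Then $\Delta_a=\eta\|v_a\|$. The next mover is at its base point in both runs, and by (2) its two steps differ by at most $\eta L\Delta_l$. Hence $\Delta_{l+1}\le q\Delta_l$, where $q=1+\eta L=11/10$. Applying (2) again,

$$
\sum_{l=a}^p\|v_l'-v_l\|\le\eta L\|v_a\|\sum_{l=a}^pq^{l-a}=\big(q^{p-a+1}-1\big)\|v_a\|.\tag{7}
$$

**Step 3: the remaining length.** The vector $v_a$ depends only on the first $a$ entries of $\sigma$. Fix these entries. The total weight of the continuations with $r+1$ further entries is at most $\lambda n=\frac12$ times the total weight of those with $r$ further entries. So $p-a+1$ is stochastically dominated by the distribution with mass $2^{-r}$ at each integer $r\ge1$. For every nonnegative nondecreasing $f$, it follows that

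$$
\mathbb E'\sum_{a=0}^pf(p-a+1)\|v_a\|^2\le\Big(\sum_{r\ge1}2^{-r}f(r)\Big)\mathbb E'Q.\tag{8}
$$

The factor in parentheses is $2/9$ for $f(r)=q^r-1$, is $121/79<2$ for $f(r)=q^{2r}$, and is $6$ for $f(r)=r^2$.

**Step 4: the three estimates.** Under $\sigma^a$ we have $Y=-\eta\langle v_a,\sum_{l\ge a}v'_l\rangle$. Note that $\kappa=\lambda\eta/4$. By (5), (7) and (8),

$$
\mathbb E\,Y\le-\lambda\eta\,\mathbb E'\Big[\tfrac12\|S\|^2+\tfrac12Q-\tfrac29Q\Big]\le-\kappa U .
$$

Under $\sigma^a$ we also have $b=S+v_a+\sum_{l\ge a}(v'_l-v_l)$, so $\|b\|\le\|S\|+q^{p-a+1}\|v_a\|$. Using (8), $p+1\le n$ and $\lambda\le\frac14$,

$$
\mathbb E\|b\|^2\le\mathbb E'\big[(1+2\lambda n)\|S\|^2+4\lambda Q\big]\le U .
$$

Finally, $|Y|\le\eta G(p-a+1)\|v_a\|$ under $\sigma^a$. By (8) and $n\ge2$,

$$
\mathbb E\,Y^2\le6\lambda\eta^2G^2U=2.4\,\kappa UG^2/L\le2\kappa U\cdot nG^2/L .\qquad∎
$$

### B.2 Proof of Lemma 2 for Algorithm 2

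Let $v_1,\dots,v_m$ be the gradients that player $i$ would see during the epoch if it did not move. They are independent of $a_i$. Put $S=\sum_lv_l$, $Q=\sum_l\|v_l\|^2$ and $U=3\,\mathbb E\|S\|^2$.

**Step 1: random durations prevent cancellation.** We claim that

$$
\mathbb E\|S\|^2\ge4\,\mathbb E\,Q.\tag{9}
$$

Condition on the set of opponents with $a_j=m$, and on the relative order of the other opponents' times, including ties. This fixes the sequence of profiles. Let $w_1,\dots,w_s$ be the values of $F_i$ at these profiles, where $s\le n$.

The $s-1$ distinct move times form a uniformly random subset of $[m-1]$. So the durations $(N_1,\dots,N_s)$ of the profiles form a uniformly random composition of $m$ into $s$ positive parts. We have $S=\sum_rN_rw_r$ and $\mathbb E\,Q=\frac ms\sum_r\|w_r\|^2$.

If $s=1$, then $\|S\|^2=mQ$. Suppose $s\ge2$. There are $\binom{m-1}{s-1}$ compositions. The sum of $N_1N_2$ over them is the coefficient of $y^m$ in $y^s(1-y)^{-s-2}$, which is $\binom{m+1}{s+1}$. Hence $\mathbb E N_1N_2=\frac{m(m+1)}{s(s+1)}$. By symmetry, $\mathbb EN_1^2+(s-1)\mathbb EN_1N_2=m^2/s$, so

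$$
\mathbb EN_1^2-\mathbb EN_1N_2=\frac{m(m-s)}{s(s+1)} .
$$

Therefore

$$
\mathbb E\|S\|^2=\mathbb E[N_1N_2]\,\Big\|\sum_rw_r\Big\|^2+\frac{m(m-s)}{s(s+1)}\sum_r\|w_r\|^2\ge\frac{m-s}{s+1}\,\mathbb E\,Q .
$$

Since $\frac{m-s}{s+1}\ge\frac{6n}{n+1}\ge4$, this proves (9). As $v_1=F_i(z)$, it also gives $U\ge12\|F_i(z)\|^2$.

**Step 2: the effect of one step.** Suppose $a_i=a$, and let $v'_l$ for $l>a$ be the gradients actually observed. We argue as in Section B.1. When $r$ opponents move together, the distance between the two runs grows by a factor of at most $1+r\eta L\le(1+\eta L)^r$. The total growth is at most $(1+\eta L)^n\le2$. Hence

$$
\sum_{l>a}\|v'_l-v_l\|\le2m\eta L\|v_a\|=\tfrac12\|v_a\|.
$$

**Step 3: the three estimates.** We have $Y=-\eta\langle v_a,\sum_{l>a}v'_l\rangle$ and $\sum_{a<l}\langle v_a,v_l\rangle=\frac12(\|S\|^2-Q)$. Average over $a$, and use (9) and $\kappa=\eta/(12m)$:

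$$
\mathbb E\,Y\le-\frac\eta m\,\mathbb E\Big[\tfrac12\|S\|^2-Q\Big]\le-\frac\eta{4m}\,\mathbb E\|S\|^2=-\kappa U .
$$

Next, $\|b\|\le\|S\|+\frac12\|v_a\|$, so $\mathbb E\|b\|^2\le2\,\mathbb E\|S\|^2+\mathbb E\,Q/(2m)\le U$.

Finally, $|Y|\le\eta mG\|v_a\|=G\|v_a\|/(4L)$. Since $\mathbb E\,Q\le U/12$,

$$
\mathbb E\,Y^2\le\frac{G^2\,\mathbb E\,Q}{16mL^2}\le\frac{G^2U}{192mL^2}=\kappa U\,\frac{mG^2}{4L}\le2\kappa U\cdot nG^2/L .\qquad∎
$$

### B.3 Concentration

**Lemma 9.** *Run Algorithm 1 or Algorithm 2 with arbitrary base learners. Suppose $G_i\le G$ with $0<G<\infty$, and put $\Lambda=9nG^2/L$. With probability at least $1-\delta$, we have $Z_T\le\Lambda\log(e/\delta)$ for all $T$.*

*Proof.* Let $D_k=Y_k+\frac\kappa2\|b_k\|^2$, and let $m_*\in\{n+1,7n\}$ be the largest possible epoch length. Both algorithms satisfy $\eta m_*\le n/(2L)$ and $\kappa m_*^2\le n/L$. Hence

$$
|D_k|\le\eta m_*G^2+\tfrac\kappa2m_*^2G^2\le\Lambda/9.\tag{10}
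$$

This also holds for an epoch that is cut short, and it uses only the bound on the gradients.

Condition on the history before epoch $k$. Lemma 2 gives $\mathbb ED_k\le-\kappa U/2$ and

$$
\mathbb ED_k^2\le2\,\mathbb EY_k^2+\tfrac12\kappa^2m_*^2G^2\,\mathbb E\|b_k\|^2\le\Lambda\,\kappa U/2 .
$$

Since $e^y\le1+y+y^2$ for $y\le1$, we get $\mathbb E\exp(D_k/\Lambda)\le1$. So $\exp(\sum_{k\le K}D_k/\Lambda)$ is a nonnegative supermartingale with initial value $1$. By Ville's inequality, with probability at least $1-\delta$, all the partial sums are at most $\Lambda\log(1/\delta)$. By (10), an unfinished epoch adds at most $\Lambda$. ∎

### B.4 Proofs of Theorems 3 and 4

By (4), for every $u$ the linearized regret is at most $\|u\|^2/(2\kappa)+Z_T$. The coefficient $1/(2\kappa)$ equals $40nL$ for Algorithm 1 and $1176n^2L$ for Algorithm 2.

Each epoch has finitely many outcomes, so all expectations exist. Lemma 2 gives

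$$
\mathbb EZ_{T_K}\le-\frac\kappa3\sum_{k\le K}\mathbb E\|F_i(z_k)\|^2,
$$

which proves (a). Lemma 9 proves (b), the case $G_i=0$ being trivial.

For the deterministic version, treat the $m^n$ runs from one base profile as a single epoch, with parameter $\kappa'=\kappa/m^n$. Index the runs by $\omega$. By Lemma 2 and Cauchy–Schwarz,

$$
\sum_\omega Y_\omega\le-\kappa\sum_\omega\|b_\omega\|^2\le-\kappa'\Big\|\sum_\omega b_\omega\Big\|^2 .
$$

So complete epochs contribute at most $0$ to $Z_T$. An unfinished epoch contributes at most $\eta m^{n+1}G_i^2+\frac{\kappa'}2m^{2n+2}G_i^2\le m^nG_i^2/L$. Now apply (4) with $\kappa'$. ∎

## Appendix C. Proofs for Section 4

In both proofs player 1 is the runner, with $\ell_1(x)=-x_1$ on $\mathbb R$. Because the dynamics are uncoupled, its trajectory does not depend on the rest of the game. Call round $t\ge2$ a *leap* if $x_{1,t}\ge\max_{s<t}x_{1,s}+1/(4C)$.

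**Lemma 10.** *If $\Gamma_1(C)<\infty$, there are infinitely many leaps.*

*Proof.* The comparator $u=T/(2C)$ gives $\sum_{t\le T}x_{1,t}\ge T^2/(4C)-\Gamma_1(C)$. If there were only finitely many leaps, then $x_{1,t}\le O(1)+t/(4C)$. The sum would then be at most $T^2/(8C)+O(T)$, a contradiction. ∎

### C.1 Proof of Theorem 5

**Cells.** Fix $T$, and let $K\ge1$ be the expected number of distinct points among $x_{1,1},\dots,x_{1,T}$. By Lemma 10 and monotone convergence, $K\to\infty$ as $T\to\infty$.

Choose $r\in(0,1]$ and finitely many disjoint open intervals, called cells. For each cell $c$, choose a piecewise linear, $(1/r)$-Lipschitz function $\chi_c:\mathbb R\to[0,1]$ that vanishes outside the cell. We make these choices so that, with probability at least $1-1/(2T)$:

- distinct visited points lie in distinct cells, and
- every visited point has $\chi_c=1$ for some $c$.

To do so, take a sufficiently fine grid whose points avoid the countably many atoms of the variables $x_{1,t}$. Keep sufficiently many of its intervals, and then take $r$ sufficiently small.

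Say that $c$ is *visited* in round $t$ if $\chi_c(x_{1,t})>0$. The expected number of visited cells is at most $K$. The expected number of cells with $\chi_c=1$ at their first visit is at least $K-\frac12\ge K/2$.

**The game.** Each player $i\ge2$ has one block $x_i^c\in\mathbb R^{2n}$ for each cell. Draw independent uniform unit vectors $e_i^c\in\mathbb R^{2n}$. Let $H(s)=s^2$ for $s\le1$ and $H(s)=2s-1$ for $s>1$. With $\varepsilon_i=2^{1-i}r$, define

$$
h_i^c=H\big(\|x_i^c/\varepsilon_i-e_i^c\|\big),\qquad w_2^c=\chi_c(x_1),\qquad w_{i+1}^c=w_i^c\min\{1,h_i^c\},
$$

$$
\ell_i=\frac{\varepsilon_i^2}8\sum_cw_i^ch_i^c .
$$

The weight $w_i^c$ depends only on the players before $i$. The function $H(\|\cdot\|)$ is convex, and its gradient is $2$-Lipschitz with norm at most $2$. At most one cell has nonzero weight at any profile. Hence $\ell_i$ is convex in $x_i$, and $G_i\le\varepsilon_i/4$.

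The map $F_i$ is $\frac14$-Lipschitz in $x_i$ and $\frac{\varepsilon_i}{4r}$-Lipschitz in $x_1$. For $2\le j<i$, it is $\frac{\varepsilon_i}4\cdot\frac2{\varepsilon_j}$-Lipschitz in $x_j$. So its Lipschitz constant in $x_j$ is at most $2^{j-i-1}$ for $j\le i$, and is $0$ for $j>i$. This matrix of constants has row and column sums at most $1$, and hence spectral norm at most $1$. Every realization is therefore a unit game. Below, expectations include the random vectors $e_i^c$.

**Each player reduces the weight.** Let $\tau_i^c=\sum_{t\le T}w_i^c(x_t)$ and $\mu_i=\frac1K\mathbb E\sum_c\tau_i^c$. The total loss of player $i$ is at least $\frac{\varepsilon_i^2}8\sum_c\tau_{i+1}^c$.

Take the comparator with blocks $\varepsilon_is_ce_i^c$, where $s_c=\tau_i^c/(\tau_i^c+8C)$. Its total loss plus $C\|u\|^2$ equals

$$
\frac{\varepsilon_i^2}8\sum_c\big(\tau_i^c(1-s_c)^2+8Cs_c^2\big)=\frac{\varepsilon_i^2}8\sum_c\phi(\tau_i^c),\qquad\phi(\tau)=\frac{8C\tau}{8C+\tau}.
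$$

The hypothesis and $G_i\le\varepsilon_i/4$ give

$$
\mathbb E\sum_c\tau^c_{i+1}\le\mathbb E\sum_c\phi(\tau_i^c)+B/2 .
$$

The function $\phi$ is concave with $\phi(0)=0$, so its tangent at $\mu_i$ has a nonnegative intercept. Summing this tangent over the visited cells gives $\mathbb E\sum_c\phi(\tau_i^c)\le K\phi(\mu_i)$. Thus $\mu_{i+1}\le\phi(\mu_i)+B/(2K)$.

Moreover, $\phi$ is increasing and $1$-Lipschitz, and $1/\phi(\tau)=1/\tau+1/(8C)$. Iterating over $i=2,\dots,n$ yields

$$
\mu_{n+1}\le\frac{8C}{n-1}+\frac{nB}{2K}.\tag{11}
$$

**The first visit keeps its weight.** Before the first visit to $c$, no feedback depends on $e_2^c,\dots,e_n^c$. Given the coins, these vectors are therefore independent of the actions played at that visit.

For a unit vector $e$ and any $y\ne0$, we have $\|y-e\|^2\ge1-\langle y/\|y\|,e\rangle^2$. For $y=0$ the left side equals $1$. So at the first visit, $\mathbb E[1-\min\{1,h_i^c\}]\le1/(2n)$ for each $i$. If $\chi_c=1$ at that visit, then $w_{n+1}^c$ has conditional expectation at least $1-\frac{n-1}{2n}\ge\frac12$.

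It follows that $\mu_{n+1}\ge\frac14$. Letting $T\to\infty$ in (11) gives $C\ge(n-1)/32$. ∎

### C.2 Proof of Theorem 6

We define the losses one player at a time. Each loss depends only on the actions of that player and the earlier ones, so adding a player does not change the earlier trajectories. Players whose losses are not yet defined have loss zero.

**A building block.** Suppose the players before $i$ are defined, and let $y_1,\dots,y_T$ be their joint trajectory. Let $\rho\le1$. Let $\chi_1,\dots,\chi_K$ be $(1/\rho)$-Lipschitz functions of $y$ with values in $[0,1]$, at most one of which is positive at any point. Assume that each is positive somewhere on the trajectory, and let $t_c$ be the first round with $\chi_c(y_t)>0$.

Give player $i$ the action space $\mathbb R^K$ and the loss

$$
\ell_i=\varepsilon^2\sum_{c=1}^K\chi_c(y)\,h\big(\xi_cx_i^c/\varepsilon\big),\qquad\varepsilon=\frac\rho{4n},\qquad h(s)=\begin{cases}-s,&s\le-1,\\ (1-s)^2/4,&|s|\le1,\\0,&s\ge1.\end{cases}
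$$

The feedback before round $t_c$ does not depend on the sign $\xi_c$. We can therefore choose the signs, in order of $t_c$, so that $\xi_cx^c_{i,t_c}\le0$.

The function $h$ is convex, $|h'|\le1$, and $h'$ is $\frac12$-Lipschitz. Hence $G_i\le\varepsilon\le1$ and

$$
\|F_i(x)-F_i(x')\|\le\tfrac12\|x_i-x_i'\|+\tfrac1{2n}\|x-x'\| .
$$

Any game built from the runner and such blocks is thus a unit game.

**The induction.** We prove the following statement for $i=2,\dots,n$.

> There is $r\in(0,1]$ such that, for every $K$, there are losses for players $1,\dots,i$, a horizon $T$, and $K$ disjoint open balls of radius $r$ with this property. Each ball is centered at one of the first $T$ points of the joint trajectory of these players, and it contains the trajectory in at most $128C/2^{i-2}$ of the first $T$ rounds.

Each ball contains its center. So the case $i=n$ gives $128C/2^{n-2}\ge1$, which is the theorem. It suffices to prove the statement for arbitrarily large $K$, since balls can be discarded.

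**Base case.** Let $T$ be the round of the $K$-th leap, and let $p_1,\dots,p_K$ be the runner's positions at the leaps. Take $\rho=1/(8C)$ and $\chi_c(y)=\max\{0,1-|y-p_c|/\rho\}$. At most one of these functions is positive at any point, and $t_c$ is the round of the $c$-th leap.

Apply the building block to player 2. The comparator $u=\varepsilon(\xi_1,\dots,\xi_K)$ has zero loss. So the total loss of player 2 is at most $B+CK\varepsilon^2$, which is at most $2CK\varepsilon^2$ for large $K$.

Consider the balls of radius $r=\varepsilon/2$ around the points $(x_{1,t_c},x_{2,t_c})$. They are disjoint. In the $c$-th ball we have $\chi_c\ge\frac12$ and $\xi_cx_2^c/\varepsilon\le\frac12$, so each round spent there costs at least $\varepsilon^2/32$. The balls therefore contain at most $64CK$ rounds in total. At least half of them contain at most $128C$ rounds each.

**Inductive step.** Suppose the players before $i$ have $K$ such balls of radius $r$, each containing at most $\tau$ rounds. Put $\rho=r/\tau$.

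In ball $c$, the distances from the center to the trajectory take at most $\tau$ values in $[0,r)$, including $0$. So some attained distance $d_c$ satisfies $d_c+\rho\le r$, and no trajectory point has distance in $(d_c,d_c+\rho)$. Let $\chi_c$ equal $1$ up to distance $d_c$ and decrease linearly to $0$ at distance $d_c+\rho$. Along the trajectory, $\chi_c$ is the indicator of a set $A_c$ of rounds with $1\le|A_c|\le\tau$.

Apply the building block to player $i$, and write $s_{t,c}=\xi_cx^c_{i,t}/\varepsilon$. Take the comparator $u=\beta\varepsilon(\xi_1,\dots,\xi_K)$ with $\beta=1/(8C)$. Since $h(0)-h(\beta)\ge\beta/4$ and $C\beta^2=\beta/8$, the regret guarantee gives, for large $K$,

$$
\sum_c\sum_{t\in A_c}\big(h(0)-h(s_{t,c})\big)\ge\frac{K\beta}8-\frac B{\varepsilon^2}\ge\frac{K\beta}{16}.
$$

Each summand is at most $\min\{\frac14,\frac12\max\{s_{t,c},0\}\}$. Let $\gamma=\beta/(16\tau)$, and call $c$ *split* if $s_{t,c}\ge\gamma$ for some $t\in A_c$. An index that is not split contributes at most $\beta/32$, and a split index contributes at most $\tau/4$. So at least $K\beta/(8\tau)$ indices are split.

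Let $c$ be split. Since $s_{t_c,c}\le0$, there are two rounds in $A_c$ at which the actions of player $i$ are at least $\gamma\varepsilon$ apart. Take the open balls of radius $r'=\gamma\varepsilon/2\le\rho$ around the joint actions of players $1,\dots,i$ in these two rounds. The two balls are disjoint. In both, the actions of the earlier players lie at distance less than $d_c+\rho$ from the center of the old ball. Hence both contain only rounds of $A_c$, and one of them contains at most $\tau/2$ rounds.

Keep that ball for each split index. The kept balls are disjoint because the old balls were. Their radius $r'$ does not depend on $K$, and their number tends to infinity with $K$. This completes the induction. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Corollary 7

Until some player switches, the dynamics coincide with Algorithm 1. Apply Lemma 9 with $\delta/n$ to each player. With probability at least $1-\delta$ no player ever switches, and (4) gives the first claim.

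Against arbitrary losses, (10) shows that $Z_T$ changes by at most $\Lambda$ in one round. By (4), the regret up to and including the round of the switch is at most $40nL\|u\|^2+\Lambda\log(e^2n/\delta)$. The same bound holds if there is no switch. On the remaining rounds, apply (3) with $\epsilon=G/L$. The gradient variation over those rounds is at most $V_T(u)$, and $G\|u\|\le L\|u\|^2+G^2/L$. ∎

### D.2 Proof of Corollary 8

Replace each $u_t$ by the comparator from the first round of its epoch. Epochs have at most $n+1$ rounds, so the linearized regret changes by at most $nGP_T$. Neither $M$ nor the path length increases.

Apply (6) with $G'=(n+1)G$ and $\epsilon=G/L$, padding the inputs with zeros to length $T$. By the AM–GM inequality, the regret of the base learner is at most

$$
\frac\kappa2\sum_k\|b_k\|^2+\widetilde O\Big(\frac{M^2+MP_T}\kappa+nG(M+P_T)+\frac{nG^2}L\Big).
$$

As in (4), adding $\sum_kY_k$ turns the first term into $Z_T$. Lemma 9 bounds $Z_T$, and $1/\kappa=80nL$. ∎
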